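# ON THE LIMITS OF POLYNOMIAL-TIME PROGRESS AT DEAD POINTS IN QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a dead point of a quadratic program, progress requires a feasible direction of negative curvature. Suppose that the active constraints are linearly independent. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the Hessian on the null space of the constraints with positive multipliers, and let $\kappa$ be the condition number of the other active constraints on that space. Splitting an eigenvector gives a feasible direction of curvature at most $(\lambda_{\min}+\kappa^2\lambda_{\max})/(1+\kappa^2)$. We prove that it is NP-hard to improve this guarantee by any fixed fraction of the spectral range, even if some feasible direction has curvature nearly $\lambda_{\min}$. In particular, $1/2$ is the optimal approximation ratio for nonnegative principal component analysis unless P = NP. We also find the exact threshold for computing approximate local minimizers over a parallelepiped. If only the norm of the Hessian is bounded, then even over a box it is NP-hard to improve by any constant factor the second-order guarantee that first-order stationarity already gives.

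**Key words.** Quadratic programming, dead point, negative curvature, copositivity, hardness of approximation.

**AMS subject classifications.** 90C20, 90C60, 68Q17

## 1. Introduction

We consider the quadratic program

$$
\text{minimize}\quad \varphi(x)=c^Tx+\tfrac12x^THx\qquad\text{subject to}\quad \mathcal Ax\ge\beta, \tag{1.1}
$$

where $H$ is symmetric and may be indefinite.

Forsgren, Gill and Murray [10] studied the *dead points* of (1.1), where the first-order conditions hold and some multipliers vanish. Leaving such a point may require deleting many constraints at once. They proposed a scheme that deletes one or two at a time, and observed that NP-hardness prevents a general guarantee of progress. It remains to ask how much progress *can* be guaranteed. One might hope that the difficulty is confined to faint curvature, and that pronounced negative curvature is easy to find.

Earlier hardness results leave this hope open. Murty and Kabadi [17] and Pardalos and Schnitger [19] treat exact verification of a local minimizer. Ahmadi and Zhang [1] show that it is NP-hard to find one, and exact local minimization remains hard with two negative eigenvalues [15]. Nouiehed, Lee and Razaviyayn [18] treat approximate verification with a tolerance that is part of the input. Applying the matrix of [1] to graphs of bounded degree gives hardness for some small constant tolerance, and a related constant gap is known for quantum proofs with nonnegative amplitudes [3]. For random matrices, Bandeira, Kunisky and Wein [2] give evidence that the eigenvalue bound cannot be improved efficiently. By contrast, curvature on the null space of *all* active constraints can be controlled in polynomial time to any fixed tolerance [16].

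We determine the best guarantee in terms of the spectrum of the Hessian and the conditioning of the constraints. Assume that the active constraints are linearly independent, and let $\lambda_{\min}$, $\lambda_{\max}$ and $\kappa$ be as in the abstract. Deleting the constraints on which a leftmost eigenvector has a suitable sign gives a feasible direction with curvature at most

$$
\frac{\lambda_{\min}+\kappa^2\lambda_{\max}}{1+\kappa^2}. \tag{1.2}
$$

Our main result, Theorem 6.1, shows that this simple rule is optimal unless P = NP. For any fixed spectral interval, condition bound and margin, it is NP-hard to distinguish a point with feasible curvature close to $\lambda_{\min}$ from one with no feasible curvature appreciably below (1.2). For simple bounds, this holds even if $H$ has a bounded number of nonzeros in each row.

In Section 7 the method is free to choose its own point. For a parallelepiped with condition number at most $\kappa$ and $-aI\preceq H\preceq bI$, the threshold for the second-order tolerance attainable in polynomial time is $\min\{a,\kappa^2b\}$. The value $a$ already follows from first-order stationarity.

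Several ideas are borrowed. For $\kappa=1$, the splitting is the classical argument behind the theorem of Haynsworth and Hoffman [13] on the spectral radius of a copositive matrix. The encoding of a constraint system by a subspace, using Khot's smooth projections [14], follows Guruswami et al. [11] and Briët, Regev and Saket [4]. Their objectives force a good solution to be spread over the system. A Rayleigh quotient does not, so we must also exclude solutions concentrated on an arbitrarily small part. We do this with a tensor inequality of Dinur and Steurer [9], which is proved in Section 4 in the form needed.

## 2. Basics

**2.1. Notation.** The vector of ones is $e$, and $e_i$ is a unit coordinate vector. The symbols $|z|$, $z^+$ and $z^-$ denote the componentwise absolute value, positive part and negative part of $z$. Norms are Euclidean unless stated otherwise. The *curvature* of $p\ne0$ is

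$$R(p)=p^THp/p^Tp.$$

Inputs to algorithms are rational, and time is measured in the Turing model.

**2.2. Assumptions.** When a feasible point $x$ is examined, we assume the following.

**A1.** The normals of the constraints active at $x$ are linearly independent.

**A2.** The point $x$ satisfies the first-order necessary conditions, and at least one active constraint has a zero multiplier.

We call such a point a *dead point*. In [10] the Hessian is also required to be positive definite on the null space of the active constraints. Our algorithm does not need this condition, and our hard instances satisfy it.

**2.3. Critical curvature.** Let $A_+$ and $A_0$ contain the active normals with positive and zero multipliers. Let $\mathcal N$ be the null space of $A_+$, and let $\Pi$ be the orthogonal projector onto $\mathcal N$. The extreme values of $R$ on $\mathcal N$ are $\lambda_{\min}$ and $\lambda_{\max}$. By A1, $B=A_0\Pi$ has full row rank. Its condition number is denoted by $\kappa$.

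A *critical direction* is a nonzero $p\in\mathcal N$ with $A_0p\ge0$. Let $\lambda_c$ be the least curvature of a critical direction. Then $x$ is a local minimizer if and only if $\lambda_c\ge0$ [6], and it is a strict local minimizer if $\lambda_c>0$.

**2.4. Two results from complexity theory.** A *formula* is a list of clauses, each a disjunction of three literals on distinct variables. It is *far from satisfiable* if every assignment violates at least one tenth of the clauses.

**R1** (Håstad [12]). It is NP-hard to distinguish satisfiable formulas from formulas that are far from satisfiable.

**R2** (explicit expanders; see [8, Section 2]). For each $s$, one can construct in time polynomial in $s$ a multigraph on $s$ vertices, with degrees bounded by an absolute constant, such that

$$\sum_{\text{edges }ij}(u_i-u_j)^2\ge\sum_i(u_i-\bar u)^2$$

for every $u\in\mathbb R^s$ with mean $\bar u$. The constant one is obtained by repeating the edges of an expander.

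## 3. Computation of a Critical Direction

**Lemma 3.1.** *Assume A1 and A2. For nonzero $p\in\mathcal N$, let $p'=B^T(BB^T)^{-1}|Bp|$. Then one of the vectors $p'\pm p$ is a critical direction with curvature at most*

$$t=\frac{R(p)+\kappa^2\lambda_{\max}}{1+\kappa^2}.$$

*Proof.* We have $p'\in\mathcal N$, $\|p'\|\le\kappa\|p\|$ and $A_0(p'\pm p)=|Bp|\pm Bp\ge0$. Since $t\le\lambda_{\max}$, the mean of $d^T(H-tI)d$ over $d=p'\pm p$ is

$$p^T(H-tI)p+p'^T(H-tI)p'\le\bigl(R(p)-t+\kappa^2(\lambda_{\max}-t)\bigr)\|p\|^2=0.$$

The two vectors are not both zero. Hence a nonzero one satisfies $d^T(H-tI)d\le0$. $\square$

The direction $p'+p$ leaves exactly those constraints for which $A_0p$ is positive, and $p'-p$ leaves those for which it is negative.

**Theorem 3.2.** *Under A1 and A2, a critical direction whose curvature exceeds (1.2) by at most $\epsilon$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$. If $\lambda_{\min}<-\kappa^2\lambda_{\max}$, then $x$ is not a local minimizer.*

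*Proof.* Let $Z$ be a rational basis for $\mathcal N$. Symmetric Gaussian elimination either shows that $Z^T(H-tI)Z$ is positive semidefinite or gives $p\in\mathcal N$ with $R(p)<t$. Bisection on $t$ therefore gives $R(p)\le\lambda_{\min}+\epsilon$, and Lemma 3.1 applies. For the last assertion, take $R(p)=\lambda_{\min}$. $\square$

## 4. On the Consistency of Local Assignments

We now begin the proof that (1.2) is optimal. In this section a formula is converted into a linear system. For a satisfiable formula, the system has a solution whose blocks are coordinate vectors. For a formula far from satisfiable, the blocks of every approximate solution have, on average, no large components.

**4.1. A single clause.** A *label* of a clause $C$ is one of its seven satisfying assignments, numbered from 1 to 7. A *probe* of $C$ is one of its three variables or a blank symbol common to all clauses. The *answer* of a label to a variable is the value it gives that variable. All labels give the same answer to the blank.

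Choose $C$ uniformly, and then choose one of its four probes $y$ uniformly. For a function $f$ of clauses and labels, define

$$(Gf)(y,\gamma)=\mathbb E_{C\mid y}\sum_{\alpha\text{ with answer }\gamma}f(C,\alpha),\qquad (Sf)(C)=\sum_\alpha f(C,\alpha).$$

Squared norms of such functions are formed by averaging over clauses or probes and summing over labels or answers. Put $\theta=(1-10^{-4})^{1/2}$.

**Lemma 4.1.** *If the formula is far from satisfiable, then $\|Gf\|\le\theta\|Sf\|$ for all $f\ge0$.*

*Proof.* Write $h=Sf$ and scale so that $\mathbb Eh^2=1$. With $g_y(\gamma)=(Gf)(y,\gamma)$,

$$\|Gf\|^2=\tfrac14(\mathbb Eh)^2+\tfrac34T,\qquad T=\mathbb E\bigl[g_y(0)^2+g_y(1)^2\bigr],$$

where expectations involving $y$ are now conditioned on $y$ being a variable.

Assign to each variable $y$ a value $\gamma_y$ that maximizes $g_y$. Let $f_{Cy}$ be the sum of $f(C,\alpha)$ over the labels with answer $\gamma_y$. The Cauchy–Schwarz and Jensen inequalities give

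$$T\le\mathbb E\bigl[(g_y(0)+g_y(1))\,g_y(\gamma_y)\bigr]\le\bigl(\mathbb Ef_{Cy}^2\bigr)^{1/2}.$$

Always $f_{Cy}\le h(C)$. If the assignment violates $C$, then every label of $C$ disagrees with it somewhere, so $\sum_{y\in C}f_{Cy}\le2h(C)$. Let $\nu$ be the contribution of the violated clauses to $\mathbb Eh^2$. It follows that

$$T\le(1-\nu/3)^{1/2}\le1-\nu/6.$$

If $\nu\ge10^{-3}$, this gives $\|Gf\|^2\le1-1/8000$. Otherwise $\mathbb Eh\le\sqrt\nu+\sqrt{9/10}<0.99$, and $\|Gf\|^2<0.996$. $\square$

**4.2. Lists of clauses.** Fix integers $1\le r\le N$. Let $V$ be the set of all $N$-tuples of clauses, and let $\Sigma=\{1,\dots,7\}^N$ be the set of their labels.

Choose $v\in V$ uniformly. A probe $y$ of $v$ consists of a uniformly chosen set $U$ of $r$ positions, the clauses $v_j$ for $j\notin U$, and an independent probe of $v_j$ for each $j\in U$. The answer of $\alpha\in\Sigma$ consists of $\alpha_j$ for $j\notin U$ and the answer of $\alpha_j$ for $j\in U$.

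Each $v$ has $d=\binom Nr4^r$ equally likely probes. Given $y$, the tuple $v$ is therefore uniform on the set $V_y$ of tuples having that probe.

For $u\in\mathbb R^\Sigma$, let $(\pi_{vy}u)(\gamma)$ be the sum of $u(\alpha)$ over the labels with answer $\gamma$. Two properties will be used.

1. At most $7^r$ labels have any one answer.
2. For fixed $v$, two distinct labels have the same answer with probability at most $r/N$. Indeed, any position at which they differ must then lie in $U$.

**Lemma 4.2** (cf. Dinur and Steurer [9]). *If the formula is far from satisfiable, then all nonnegative vectors $f_v\in\mathbb R^\Sigma$ satisfy*

$$\mathbb E_y\bigl\|\mathbb E_{v\mid y}\pi_{vy}f_v\bigr\|_2^2\le\theta^{2r}\,\mathbb E_v\|f_v\|_1^2.$$

*Proof.* Condition on $U$. The left side is then $\|(K_1\otimes\dots\otimes K_N)f\|^2$, where $K_j=G$ for $j\in U$ and $K_j=I$ otherwise.

We replace the factors by $S$, one at a time. To replace factor $j$, apply all the other factors and fix their output indices. The result is a nonnegative function $f'$ of $(v_j,\alpha_j)$, because $G$, $I$ and $S$ have nonnegative entries. Now use $\|Gf'\|^2\le\theta^2\|Sf'\|^2$ or $\|f'\|^2\le\|Sf'\|^2$, and sum over the fixed indices with their weights.

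After $N$ replacements the bound is $\theta^{2r}\|S^{\otimes N}f\|^2$, which is the right side. $\square$

For a family $w=(w_v)_{v\in V}$ of vectors in $\mathbb R^\Sigma$, put $\bar w_y=\mathbb E_{v\mid y}\pi_{vy}w_v$ and define

$$\|w\|^2=\mathbb E_v\|w_v\|_2^2,\qquad \|w\|_*^2=\mathbb E_v\|w_v\|_\infty^2,\qquad D(w)^2=\mathbb E_{v,y}\|\pi_{vy}w_v-\bar w_y\|_2^2.$$

A satisfying assignment gives each $v$ a label $\alpha(v)$ whose answer depends only on the probe. The family $w_v=e_{\alpha(v)}$ then has $D(w)=0$ and $\|w\|_*=\|w\|$.

**Lemma 4.3.** *If the formula is far from satisfiable, then every family $w$ satisfies*

$$\|w\|_*\le\bigl(2\theta^{r/2}+2\cdot7^r(r/N)^{1/4}\bigr)\|w\|+2D(w).$$

*Proof.* Let $s_{vy}$ be the largest value of $\min\{|w_v(\alpha)|,|w_v(\alpha')|\}$ over distinct labels with the same answer. Then $s_{vy}^4$ is at most the sum of $w_v(\alpha)^2w_v(\alpha')^2$ over such pairs. Property 2 gives

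$$\mathbb E_{y\mid v}s_{vy}^4\le(r/N)\|w_v\|_2^4,\qquad\text{hence}\qquad \mathbb Es_{vy}^2\le(r/N)^{1/2}\|w\|^2.$$

Put $t_{vy}=7^rs_{vy}+\|\pi_{vy}w_v-\bar w_y\|_2$, so that

$$(\mathbb Et_{vy}^2)^{1/2}\le7^r(r/N)^{1/4}\|w\|+D(w). \tag{4.1}$$

Among the labels with a given answer $\gamma$, all but at most one satisfy $|w_v(\alpha)|\le s_{vy}$. By property 1,

$$\Bigl|\,|\bar w_y(\gamma)|-\max_{\alpha\text{ with answer }\gamma}|w_v(\alpha)|\,\Bigr|\le t_{vy}. \tag{4.2}$$

Let $\tau=\theta^{r/2}$. Define $f_v(\alpha)=|w_v(\alpha)|$ if this number is at least $\tau\|w_v\|_2$, and $f_v(\alpha)=0$ otherwise. Then $\|f_v\|_1\le\|w_v\|_2/\tau$, and (4.2) implies

$$|\bar w_y(\gamma)|\le(\pi_{vy}f_v)(\gamma)+\tau\|w_v\|_2+t_{vy}.$$

The left side does not depend on $v$. Averaging over $v\in V_y$ and then maximizing over $\gamma$ gives

$$\|\bar w_y\|_\infty\le\bigl\|\mathbb E_{v\mid y}\pi_{vy}f_v\bigr\|_2+\mathbb E_{v\mid y}\bigl(\tau\|w_v\|_2+t_{vy}\bigr).$$

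Also, (4.2) gives $\|w_v\|_\infty\le\|\bar w_y\|_\infty+t_{vy}$. Taking root mean squares and using Lemma 4.2, we obtain

$$\|w\|_*\le(\theta^r/\tau+\tau)\|w\|+2(\mathbb Et_{vy}^2)^{1/2}.$$

The result follows from (4.1). $\square$

## 5. Construction of the Hessian

Next we map coordinate vectors to nearly nonnegative vectors. The same map sends vectors without large components to vectors whose positive and negative parts have nearly equal norms.

**Lemma 5.1.** *Let $X$ be a finite sum of independent random variables $X_\alpha$, each with mean zero and finitely many values. If $\mu=\sum_\alpha\mathbb E|X_\alpha|^3$, then $\bigl|\mathbb E(X|X|)\bigr|\le\mu^{2/3}$.*

*Proof.* For real $t$,

$$t|t|=\frac4\pi\int_0^\infty\frac{st-\sin st}{s^3}\,ds.$$

Complex numbers of modulus at most one satisfy $|\mathrm{Im}(zz')|\le|\mathrm{Im}\,z|+|\mathrm{Im}\,z'|$. Applied to the characteristic functions of the $X_\alpha$, this gives

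$$|\mathbb E\sin sX|\le\sum_\alpha|\mathbb E(\sin sX_\alpha-sX_\alpha)|\le s^3\mu/6.$$

Since $\mathbb EX=0$, it follows that

$$\bigl|\mathbb E(X|X|)\bigr|\le\frac4\pi\int_0^\infty\min\{\mu/6,s^{-3}\}\,ds=\frac6\pi(\mu/6)^{2/3}\le\mu^{2/3}.\qquad\square$$

Fix $\epsilon\in(0,1)$ and choose constants in the following order.

1. Choose an integer $k\ge1$ such that $q=k^2+1\ge1/\epsilon$.
2. Choose $\eta>0$ such that $(3k\eta)^{2/3}+2\eta\le\epsilon$.
3. Choose $r$, and then $N$, so that the coefficient of $\|w\|$ in Lemma 4.3 is at most $\eta$.

A matrix is called *sparse* if the number of nonzeros per row is bounded and the entries lie in a finite set of rationals, both independently of the formula.

**Lemma 5.2.** *From a formula one can compute in polynomial time a sparse positive semidefinite matrix $L$ with the following properties.*

(i) *If the formula is satisfiable, there is $z\ne0$ with $Lz=0$ and $\|z^+\|^2\ge(1-\epsilon)\|z\|^2$. Moreover, $z^+$ is a multiple of a zero-one vector with at least $1/\epsilon$ ones.*

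(ii) *If the formula is far from satisfiable, then $z^TLz\le\eta^2\|z\|^2$ implies $\|z^+\|^2\le\frac12(1+\epsilon)\|z\|^2$.*

*Proof.* Define $\chi$ on $\{1,\dots,q\}$ by $\chi(1)=k$ and $\chi(j)=-1/k$ for $j>1$. Under the uniform distribution,

$$\mathbb E\chi=0,\qquad\mathbb E\chi^2=1,\qquad\mathbb E|\chi|^3\le k,\qquad\mathbb E(\chi^-)^2=1/q.$$

Let $\Omega=\{1,\dots,q\}^\Sigma$, and index the coordinates of $\mathbb R^n$ by $V\times\Omega$. Since $N$ and $|\Omega|$ are constants, $n$ is polynomial in the size of the formula. In this proof we divide the inner product on $\mathbb R^n$ by $n$, which does not affect the assertions. The map

$$(\Psi w)(v,\omega)=\sum_\alpha w_v(\alpha)\chi(\omega_\alpha)$$

is then an isometry, with adjoint $(\Psi^*z)_v(\alpha)=\mathbb E_\omega z(v,\omega)\chi(\omega_\alpha)$.

Place a multigraph from R2 on each set $V_y$. Define $L$ by the quadratic form

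$$\langle z,Lz\rangle=\|z-\Psi w\|^2+\frac1{d|V|}\sum_y\ \sum_{\text{edges }vv'\text{ on }V_y}\|\pi_{vy}w_v-\pi_{v'y}w_{v'}\|_2^2,\qquad w=\Psi^*z.$$

Each $v$ lies on a bounded number of edges, and the factor $|V|$ cancels against the normalization of the inner product. Hence $L$ is sparse. By R2,

$$\langle z,Lz\rangle\ge\|z-\Psi w\|^2+D(w)^2. \tag{5.1}$$

For (i), take $w_v=e_{\alpha(v)}$ from a satisfying assignment and $z=\Psi w$. Then $Lz=0$ and the components of $z$ are distributed as $\chi$. There are $n/q\ge q$ positive components, all equal to $k$.

For (ii), let $\|z\|=1$ and $w=\Psi^*z$, so that $\|w\|\le1$. By (5.1), $\|z-\Psi w\|\le\eta$ and $D(w)\le\eta$. Lemma 4.3 gives $\|w\|_*\le3\eta$. Lemma 5.1, applied for each $v$, and Hölder's inequality yield

$$\bigl|\langle\Psi w,|\Psi w|\rangle\bigr|\le\mathbb E_v\bigl(k\|w_v\|_\infty\|w_v\|_2^2\bigr)^{2/3}\le(k\|w\|_*)^{2/3}\|w\|^{4/3}\le(3k\eta)^{2/3}.$$

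Since $\bigl|s|s|-t|t|\bigr|\le|s-t|(|s|+|t|)$, replacing $\Psi w$ by $z$ changes the left side by at most $2\eta$. Thus $\|z^+\|^2-\|z^-\|^2=\langle z,|z|\rangle\le\epsilon$. $\square$

**Theorem 5.3.** *Fix $\epsilon\in(0,1)$. From a formula one can compute in polynomial time a rational orthogonal projector $P$ and a sparse symmetric matrix $\tilde P$, with $P\preceq\tilde P\preceq I$, such that the following hold.*

(i) *If the formula is satisfiable, some zero-one vector $u$ with at least $1/\epsilon$ ones satisfies $u^TPu\ge(1-\epsilon)\|u\|^2$.*

(ii) *If the formula is far from satisfiable, then $u^T\tilde Pu\le(\frac12+\epsilon)\|u\|^2$ for all $u\ge0$.*

*In particular, both assertions hold for both matrices.*

*Proof.* Let $P$ project onto the null space of $L$. Let $Q$ project onto the span of the eigenvectors of $L$ with eigenvalues at most $\eta^2$. Choose integer constants $\ell\ge\max\{1,\|L\|\}$ and $K$ such that $(1-\eta^2/\ell)^K\le\epsilon/2$. Then $\tilde P=(I-L/\ell)^K$ is sparse, and

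$$P\preceq\tilde P\preceq I,\qquad \tilde P\preceq Q+\tfrac\epsilon2I.$$

For (i), take $u$ proportional to $z^+$ in Lemma 5.2(i). Then

$$\frac{\|Pu\|}{\|u\|}\ge\frac{u^Tz}{\|u\|\,\|z\|}=\frac{\|z^+\|}{\|z\|}.$$

For (ii), let $u\ge0$ and $z=Qu$. Lemma 5.2(ii) gives

$$\|z\|^2=u^Tz\le\|u\|\,\|z^+\|\le\bigl(\tfrac12(1+\epsilon)\bigr)^{1/2}\|u\|\,\|z\|.$$

Hence $u^TQu\le\frac12(1+\epsilon)\|u\|^2$. $\square$

## 6. Verification of Local Optimality

The hard instances have the form

$$\text{minimize}\quad\varphi(x)\qquad\text{subject to}\quad0\le Ax\le e, \tag{6.1}$$

where $A$ is $n\times n$ and has its singular values in $[1/\kappa,1]$. If $c=0$, the origin is a nondegenerate vertex at which all multipliers vanish. It is therefore a dead point, also in the sense of [10].

**Theorem 6.1.** *Fix rationals $\lambda_1<\lambda_2$, $\kappa\ge1$ and $\epsilon>0$. For problems (6.1) with $c=0$ and $\lambda_1I\preceq H\preceq\lambda_2I$, it is NP-hard to distinguish the following two cases at the origin:*

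$$\lambda_c\le\lambda_1+\epsilon\qquad\text{and}\qquad\lambda_c\ge\frac{\lambda_1+\kappa^2\lambda_2}{1+\kappa^2}-\epsilon.$$

*For $\kappa=1$, this holds with $A=I$ and $H$ sparse.*

*Proof.* Take $P$ from Theorem 5.3 with a tolerance $\epsilon'$, and put

$$H=\lambda_1P+\lambda_2(I-P),\qquad A=P+\kappa^{-1}(I-P). \tag{6.2}$$

The critical directions are the vectors $p=Yu$ with $0\ne u\ge0$, where $Y=A^{-1}=P+\kappa(I-P)$. If $s=u^TPu/u^Tu$, then

$$R(p)=\frac{\lambda_1s+\kappa^2\lambda_2(1-s)}{s+\kappa^2(1-s)}.$$

This is a continuous decreasing function of $s\in[0,1]$. Its value is $\lambda_1$ at $s=1$ and $(\lambda_1+\kappa^2\lambda_2)/(1+\kappa^2)$ at $s=\frac12$. For sufficiently small $\epsilon'$, the result follows from Theorem 5.3 and R1.

If $\kappa=1$, then $A=I$, and the same formula holds with $\tilde P$ in place of $P$. $\square$

Theorem 3.2 guarantees progress when $\lambda_{\min}<-\kappa^2\lambda_{\max}$. On the other side of this boundary, even nearly the strongest possible negative curvature can be hidden.

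**Corollary 6.2.** *Fix rationals $\kappa\ge1$, $0<a<\kappa^2b$ and $0<\epsilon<a$. For problems (6.1) with $c=0$ and $-aI\preceq H\preceq bI$, it is NP-hard to distinguish the case that the origin is a strict local minimizer from the case $\lambda_c\le-a+\epsilon$. Unless P = NP, no polynomial-time method finds a feasible direction of negative curvature on all instances of the latter kind.*

*Proof.* Apply Theorem 6.1 with $\lambda_1=-a$, $\lambda_2=b$ and a sufficiently small margin. A proposed direction can be checked in polynomial time. $\square$

*Cone-constrained principal component analysis* [7] asks for the maximum of $p^TMp$ over unit vectors with $Ap\ge0$, where $M\succeq0$. The case $A=I$ is nonnegative principal component analysis.

**Corollary 6.3.** *Fix rationals $\kappa\ge1$ and $\epsilon>0$, and suppose that $A$ has full row rank and condition number at most $\kappa$. This maximum can be approximated in polynomial time with ratio $1/(1+\kappa^2)-\epsilon$. It is NP-hard to achieve the ratio $1/(1+\kappa^2)+\epsilon$.*

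*Proof.* Apply Theorem 3.2 to $H=-M$, for which $\lambda_{\max}\le0$. For hardness, apply Theorem 6.1 with $\lambda_1=-1$ and $\lambda_2=0$. $\square$

## 7. Computation of Approximate Local Minimizers

A method might avoid difficult dead points by moving elsewhere. We now allow it to choose both its final point and the radius at which that point is judged.

Following the second-order measure of Cartis, Gould and Toint [5], call a feasible point $x$ a *$(\rho,\delta)$-minimizer* if

$$\varphi(x')\ge\varphi(x)-\tfrac12\rho\delta^2\quad\text{for all feasible }x'\text{ with }\|x'-x\|\le\delta.$$

Throughout this section $a,b>0$ and $\kappa\ge1$ are fixed rationals. We consider problems (6.1) with arbitrary $c$ and $-aI\preceq H\preceq bI$. Every first-order point is an $(a,\delta)$-minimizer for every $\delta$. Put

$$Y=A^{-1},\qquad\rho^*=\min\{a,\kappa^2b\}.$$

Note that $\|u\|\le\|Yu\|\le\kappa\|u\|$ for all $u$.

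**7.1. Tolerances above the threshold.** Given a rational $\rho>\rho^*$, define

$$\Delta=\frac{\rho-\rho^*}2,\qquad\Lambda=\kappa^2(a+b+\rho),\qquad\tau=\frac\Delta{64n},\qquad\delta=\frac\tau\Lambda,\qquad\zeta=\frac{\Delta\delta^2}{4n}.$$

Let $M=Y^T\bigl(H+(\rho-\Delta)I\bigr)Y$. Then $\|M\|\le\Lambda$ and $\delta<1$.

**Algorithm 7.1** (Descent with simultaneous deletion). Start at a vertex that minimizes $c^Tx$, and repeat the following steps.

1. Set $\xi=Ax$ and $\mu=Y^T(c+Hx)$.
2. If $\mu_i(t-\xi_i)<-\zeta$ for some $i$ and some $t\in\{0,1\}$, replace $x$ by $x+(\zeta/\Lambda)(t-\xi_i)Ye_i$ and return to step 1.
3. Set $J=\{i:|\mu_i|\le\tau\}$. If $M_{JJ}$ is positive semidefinite, stop.
4. Find $u$ supported on $J$ with $u^TMu<0$ and $\frac18\le\|u\|\le\frac14$. Set $u_i'=|u_i|$ if $\xi_i\le\frac12$, and $u_i'=-|u_i|$ otherwise. Replace $x$ by the better of the points $x+Y(u'\pm u)$.

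**Lemma 7.1.** *For fixed $\rho>\rho^*$, Algorithm 7.1 stops in polynomial time at a $(\rho,\delta)$-minimizer.*

*Proof.* Step 2 preserves feasibility and reduces $\varphi$ by at least $\zeta^2/(2\Lambda)$.

In step 4, each $\xi_i$ moves toward its farther bound by at most $\frac12$, so both trial points are feasible. Write $p=Yu$ and $p'=Yu'$. Since $R(p)<-(\rho^*+\Delta)$, we must have $a>\rho^*$, and hence $\rho^*=\kappa^2b$. Also $\|p'\|\le\kappa\|p\|$. The mean change in $\varphi$ over the two points is therefore

$$\mu^Tu'+\tfrac12(p^THp+p'^THp')\le\tau\sqrt n\,\|u\|-\tfrac12\Delta\|u\|^2\le-\Delta/256.$$

By the choice of starting point, the total decrease is at most the range of the quadratic term, which is at most $\Lambda n$. The number of iterations is thus polynomial. The vector $u$ is obtained from $M_{JJ}$ by elimination and scaling by a power of two. Each iteration adds only polynomially many bits to $\xi$, so the running time is polynomial.

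At termination, consider a feasible step $Yu$ of norm at most $\delta$. Write $u=u_J+\hat u$, where $u_J$ is supported on $J$ and $\hat u$ outside $J$. Since step 2 does not apply, $\mu_iu_i\ge-\zeta$ for every $i$. For $i\notin J$ this implies $\mu_iu_i\ge\tau|u_i|-2\zeta$. Hence

$$\mu^Tu\ge\tau\|\hat u\|-2n\zeta,\qquad u^TMu=u_J^TMu_J+\hat u^TM(u+u_J)\ge-2\Lambda\delta\|\hat u\|.$$

As $\tau=\Lambda\delta$, the change in $\varphi$ is

$$\mu^Tu+\tfrac12u^TMu-\tfrac12(\rho-\Delta)\|Yu\|^2\ge-2n\zeta-\tfrac12(\rho-\Delta)\delta^2=-\tfrac12\rho\delta^2.\qquad\square$$

**7.2. Tolerances below the threshold.**

**Lemma 7.2.** *For fixed rational $0\le\rho<\rho^*$, it is NP-hard to find $x$ and $\delta\in(0,1]$ such that $x$ is a $(\rho,\delta)$-minimizer. For $\kappa=1$, this holds with $A=I$ and $H$ sparse.*

*Proof.* Choose a rational $a'$ with $\rho<a'<\rho^*$, and put

$$\sigma=a'+\kappa^2b,\qquad\gamma=(\kappa^2b-a')/4,\qquad C=\max\{1,\rho\kappa^2/\gamma\}.$$

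Use (6.2) with $\lambda_1=-a'$, $\lambda_2=b$ and $c=0$, where $P$ comes from Theorem 5.3 with a sufficiently small constant $\epsilon$. If $\kappa=1$, use $\tilde P$ in place of $P$ throughout. In terms of $\xi=Ax$,

$$\varphi(x)=\tfrac12\xi^TF\xi,\qquad F=-a'I+\sigma(I-P).$$

Let $x$ be a $(\rho,\delta)$-minimizer. We show that the test $\|x\|\le C\delta$ separates the two cases of R1.

Suppose that the formula is far from satisfiable. For small $\epsilon$, Theorem 5.3(ii) gives

$$\varphi(x)\ge\tfrac12\gamma\|\xi\|^2\ge\gamma\|x\|^2/(2\kappa^2).$$

If $\|x\|>\delta$, a step of length $\delta$ toward the origin is feasible. It reduces $\varphi$ by at least $(\delta/\|x\|)\varphi(x)\ge\gamma\delta\|x\|/(2\kappa^2)$. This cannot exceed $\frac12\rho\delta^2$, so $\|x\|\le C\delta$.

Now suppose that the formula is satisfiable and $\|x\|\le C\delta$. At most $4C^2$ components of $\xi$ exceed $\frac12$. Take $u$ from Theorem 5.3(i), set those components to zero, and normalize to obtain a unit vector $\bar u\ge0$. Since $u$ has at least $1/\epsilon$ ones, the deletion changes it by at most $2C\sqrt\epsilon\,\|u\|$. Consequently

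$$\|(I-P)^{1/2}\bar u\|=O(\sqrt\epsilon),\qquad\|\bar u\|_\infty=O(\sqrt\epsilon),\qquad\|Y\bar u\|=1+O(\epsilon),$$

where the constants depend only on $C$ and $\kappa$.

Put $t=\delta/\|Y\bar u\|\le\delta$. The step $tY\bar u$ has length $\delta$ and is feasible for small $\epsilon$. Because $\xi^T\bar u\ge0$,

$$\xi^TF\bar u\le\sigma\xi^T(I-P)\bar u\le O(\sqrt\epsilon)\,\delta.$$

The step therefore changes $\varphi$ by

$$t\,\xi^TF\bar u+\tfrac12t^2\bar u^TF\bar u\le-\bigl(\tfrac12a'-O(\sqrt\epsilon)\bigr)\delta^2.$$

For small $\epsilon$ this is less than $-\frac12\rho\delta^2$, a contradiction. Hence $\|x\|>C\delta$. $\square$

Lemmas 7.1 and 7.2 give the following result.

**Theorem 7.3.** *Fix rationals $a,b>0$, $\kappa\ge1$ and $\rho\ge0$. For problems (6.1) with $-aI\preceq H\preceq bI$, consider the task of finding a radius $\delta\in(0,1]$ and a $(\rho,\delta)$-minimizer. This task is solvable in polynomial time if $\rho>\min\{a,\kappa^2b\}$, and it is NP-hard if $\rho<\min\{a,\kappa^2b\}$.*

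For the unit box and $\|H\|\le1$, the threshold is one. This is the tolerance satisfied by every first-order point, including a local maximizer with zero gradient.

## 8. Conclusions

At a dead point with linearly independent active constraints, one eigenvector identifies a set of constraints to delete simultaneously, and the resulting direction has curvature at most (1.2). Unless P = NP, no polynomial-time scheme improves this worst-case guarantee by a fixed fraction of the spectral range. The difficulty persists for sparse problems with simple bounds, and when the hidden direction is nearly a leftmost eigenvector. Over a parallelepiped, freedom to choose the point and the radius leads to the same boundary $a=\kappa^2b$.

These results concern fixed constants and curvature in the Euclidean norm. The degree of the polynomial reduction grows as the margin decreases, and the case $\rho=\min\{a,\kappa^2b\}$ is not decided. Better guarantees remain possible for classes of problems with additional structure.

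## References

[1] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[2] A. S. Bandeira, D. Kunisky, and A. S. Wein, *Average-case integrality gap for non-negative principal component analysis*, in Proc. Mathematical and Scientific Machine Learning, 2021.

[3] R. Bassirian, B. Fefferman, and K. Marwaha, *Quantum Merlin-Arthur and proofs without relative phase*, in Proc. ITCS, 2024.

[4] J. Briët, O. Regev, and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, Theory Comput., 13 (2017).

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

[6] L. B. Contesse, *Une caractérisation complète des minima locaux en programmation quadratique*, Numer. Math., 34 (1980), pp. 315–332.

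[7] Y. Deshpande, A. Montanari, and E. Richard, *Cone-constrained principal component analysis*, in Advances in Neural Information Processing Systems 27, 2014.

[8] I. Dinur, *The PCP theorem by gap amplification*, J. ACM, 54 (2007).

[9] I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, in Proc. STOC, 2014, pp. 624–633.

[10] A. Forsgren, P. E. Gill, and W. Murray, *On the identification of local minimizers in inertia-controlling methods for quadratic programming*, SIAM J. Matrix Anal. Appl., 12 (1991), pp. 730–746.

[11] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, ACM Trans. Algorithms, 12 (2016).

[12] J. Håstad, *Some optimal inapproximability results*, J. ACM, 48 (2001), pp. 798–859.

[13] E. Haynsworth and A. J. Hoffman, *Two remarks on copositive matrices*, Linear Algebra Appl., 2 (1969), pp. 387–392.

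[14] S. Khot, *Hardness results for coloring 3-colorable 3-uniform hypergraphs*, in Proc. FOCS, 2002.

[15] A. Kontogiannis, A. Pagourtzis, and I. Panageas, *The computational landscape of constrained cubic regularization and quadratic programming*, arXiv:2612.28880, 2026.

[16] S. Lu, M. Razaviyayn, B. Yang, K. Huang, and M. Hong, *Finding second-order stationary points efficiently in smooth nonconvex linearly constrained optimization problems*, in Advances in Neural Information Processing Systems 33, 2020.

[17] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Program., 39 (1987), pp. 117–129.

[18] M. Nouiehed, J. D. Lee, and M. Razaviyayn, *Convergence to second-order stationarity for constrained non-convex optimization*, arXiv:1810.02024, 2018.

[19] P. M. Pardalos and G. Schnitger, *Checking local optimality in constrained quadratic programming is NP-hard*, Oper. Res. Lett., 7 (1988), pp. 33–35.
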